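# Deterministic Coresets for Ridge Regression by Doubling or Deleting Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

In ridge regression we are given $A\in\mathbb{R}^{n\times d}$, $B\in\mathbb{R}^{n\times d'}$ and $\lambda\ge 0$, and we minimize $\|AX-B\|_F^2+\lambda\|X\|_F^2$. Kacham and Woodruff (2020) showed how to select deterministically, in polynomial time, $O((\mathtt{sd}_\lambda+d')/\epsilon)$ weighted rows whose ridge solution is a $(1+\epsilon)$-approximation for the full problem. Here $\mathtt{sd}_\lambda$ is the statistical dimension of $A$. Their proof rests on an extension of the Batson–Spielman–Srivastava sparsification theorem.

We give a short, self-contained proof that uses no spectral sparsification, subspace embedding or eigenvalue barrier. The algorithm repeatedly takes the least influential row and either doubles its weight or deletes it. The analysis needs only the Sherman–Morrison formula and Jensen's inequality. It gives at most $\lceil 40\,\mathtt{sd}_\lambda/\epsilon\rceil$ rows for every $d'$, with weights that are powers of two.

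## 1 Introduction

A coreset replaces a large regression instance by a few of its own rows, suitably weighted. Let $a_i\in\mathbb{R}^d$ and $b_i\in\mathbb{R}^{d'}$ be the rows of $A$ and $B$, viewed as column vectors. For weights $w\in\mathbb{R}^n_{\ge0}$, put

$$L_w(X)=\sum_{i=1}^n w_i\|b_i-X^Ta_i\|_2^2+\lambda\|X\|_F^2 .$$

The original objective is $L=L_{\mathbf 1}$, and its minimum is $\mathrm{OPT}$. We call $w$ an *$\epsilon$-coreset* if every minimizer $X$ of $L_w$ satisfies

$$L(X)\le(1+\epsilon)\,\mathrm{OPT}.$$

Its size $|w|$ is the number of non-zero weights. The matrix $S$ with a row $\sqrt{w_i}\,e_i^T$ for each non-zero weight selects and scales $|w|$ rows, and $L_w(X)=\|SAX-SB\|_F^2+\lambda\|X\|_F^2$.

This definition concerns only the minimizer of $L_w$. The usual constructions control the quadratic form of $L_w$ in every direction, and most of their work goes into that stronger property. We follow the minimizer directly.

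### 1.1 Previous Work

Deterministic coresets for least squares were built by Boutsidis et al. (2013) from the barrier method of Batson, Spielman and Srivastava (BSS) (Batson et al., 2012). The proof of Kacham and Woodruff (2020) for ridge regression has three layers. The first is the stable-rank version of BSS due to Cohen et al. (2016), which maintains an upper and a lower eigenvalue barrier. The second applies it to part of an orthonormal basis of the augmented data, producing an $O(\sqrt\epsilon)$ subspace embedding. The third, following Sarlós (2006), turns that embedding into a $(1+\epsilon)$ guarantee.

Randomized barrier methods give $O(d/\epsilon)$ rows for least squares (Chen and Price, 2019) and $O(\mathtt{sd}_\lambda/\epsilon)$ rows for ridge regression (Devvrit et al., 2021). The guarantee of Chen and Price holds in expectation and their sampler ignores the labels, so for $\lambda=0$ it already gives a size independent of $d'$. The leanest argument of this kind that we know is that of Dolbeault and Chkifa (2023). It is randomized and unregularized, and it drops the upper barrier but keeps the lower one.

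Spectral sparsification also has proofs by partial coloring and variational methods (Reis and Rothvoss, 2020; Lau et al., 2025; Friedland, 2026; Vaughn, 2026). These push many weights toward zero or twice their value while controlling an operator norm. Our two moves come from this line of work. Friedland also uses penalties that reward sparsity, and variations along which a matrix inverse is affine.

The idea closest to ours is due to Bravo-Hermsdorff and Gunderson (2019). They delete, contract or reweight a graph edge at random, with probabilities chosen from the rank-one update formula so that the Laplacian pseudoinverse is unbiased. Lemma 2.1 adapts their step to regression. Relatedly, Dereziński and Warmuth (2018) keep the least squares solution unbiased by deleting a row with probability proportional to one minus its leverage. Gittens and Magdon-Ismail (2023) show that one deletion can be made at relative cost $O(d/n^2)$, and they remove $n/(d+\sqrt n)$ rows at relative cost $d/n$.

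### 1.2 Our Contributions

We prove the main theorem of Kacham and Woodruff (their Theorems 1.1 and 3.1) in the following form. Since $d'\ge1$, it implies their bound of $O((\mathtt{sd}_\lambda+d')/\epsilon)$.

**Theorem 1.1.** *For all $A\in\mathbb{R}^{n\times d}$, $B\in\mathbb{R}^{n\times d'}$, $\lambda\ge0$ and $0<\epsilon\le1$, a deterministic polynomial-time algorithm finds an $\epsilon$-coreset of size at most $\lceil40\,\mathtt{sd}_\lambda(A)/\epsilon\rceil$.*

A suitably biased choice between doubling and deleting a row leaves the ridge solution unchanged in expectation, so the loss grows only by a variance term. Our main observation is that this variance is bounded by row scores whose *total does not increase in expectation under the same choice*. When $m$ rows remain, the row of smallest score can then be handled at relative cost $O(\mathtt{sd}_\lambda/m^2)$. These costs sum to $O(\mathtt{sd}_\lambda/k)$ over $m>k$. One potential function makes this accounting rigorous and removes the randomness.

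For completeness, we also give a short verification of their matching lower bound, using their instance.

**Theorem 1.2** (Kacham and Woodruff, 2020)**.** *If $1\le1/(100\epsilon)\le d$ and $0\le\lambda\le1/(4\epsilon)$, there is an instance with $d'=d$ and $\mathtt{sd}_\lambda=\Theta(d)$ on which every $\epsilon$-coreset has size $\Omega(\mathtt{sd}_\lambda/\epsilon)$.*

Their separate theorem on distributed regression merges subspace embeddings. We do not construct an embedding and make no claim about that application.

### 1.3 Notation

Let

$$M_w=\lambda I+\sum_i w_ia_ia_i^T,\qquad H=M_{\mathbf 1}=A^TA+\lambda I,$$

and write $\|Y\|_M^2=\operatorname{tr}(Y^TMY)$ for a vector or matrix $Y$. When $M_w\succ0$, let $P_w=M_w^{-1}$, let $X_w$ be the unique minimizer of $L_w$, and let $V_w=L_w(X_w)$. Expanding the quadratic $L_w$ about its minimizer gives

$$L_w(X_w+Y)=V_w+\|Y\|_{M_w}^2. \tag{1.1}$$

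We omit the subscript on $M,P,X,V$ when the weights are $w$, and use primes when they are $w'$.

### 1.4 Preliminaries

#### 1.4.1 Statistical Dimension

The statistical dimension is $s=\mathtt{sd}_\lambda(A)=\sum_j\sigma_j^2/(\sigma_j^2+\lambda)$, where $\sigma_j$ ranges over the non-zero singular values of $A$. If $H\succ0$, then

$$s=\operatorname{tr}(H^{-1}A^TA)=\sum_i a_i^TH^{-1}a_i. \tag{1.2}$$

#### 1.4.2 Rank-One Updates

Let $M\succ0$, $P=M^{-1}$, $h=a^TPa<1$ and $\xi\in\{-1,1\}$. Cauchy–Schwarz gives $aa^T\preceq hM$, so $M+\xi aa^T\succ0$. The Sherman–Morrison formula, which is checked by multiplying out, reads

$$(M+\xi aa^T)^{-1}=P-\theta Paa^TP,\qquad\text{where }\ \theta=\frac{\xi}{1+\xi h}=\xi(1-\theta h). \tag{1.3}$$

## 2 Upper Bounds for Ridge Regression

We treat ordinary and ridge regression, with any number of responses, at once.

### 2.1 Doubling or Deleting One Row

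For weights $w$ with $M_w\succ0$, define the non-negative numbers

$$h_i=w_i\,a_i^TPa_i,\qquad \alpha_i=w_i\|Pa_i\|_H^2,\qquad \beta_i=w_i\|b_i-X^Ta_i\|_2^2 .$$

The *score* of row $i$ is $h_i+\alpha_i+\beta_i$. Let $T(w)$ be the sum of all the scores.

**Lemma 2.1.** *Suppose $M_w\succ0$ and $h_i<1$. Obtain $w'$ from $w$ by doubling $w_i$ with probability $(1+h_i)/2$, and setting it to zero otherwise. Then $M'\succ0$ in both cases, and*

$$\mathbb{E}\,(P',X',V')=(P,X,V),\qquad \mathbb{E}\,L(X')=L(X)+\frac{\alpha_i\beta_i}{1-h_i^2}.$$

*Proof.* Put $a=\sqrt{w_i}\,a_i$, $r=\sqrt{w_i}\,(b_i-X^Ta_i)$ and $h=h_i$. Write $w_i'=(1+\xi)w_i$ with $\xi=\pm1$. Then $M'=M+\xi aa^T\succ0$, and (1.3) gives $\xi P'a=\theta Pa$. By (1.1),

$$\begin{aligned}L_{w'}(X+Y)&=V+\|Y\|_M^2+\xi\|r-Y^Ta\|_2^2\\&=V+\xi\|r\|_2^2-2\xi\,a^TYr+\|Y\|_{M'}^2 .\end{aligned}$$

This is minimized at $Y=\xi P'ar^T=\theta Par^T$, where its value is $V+\xi(1-\theta h)\|r\|_2^2$. Hence

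$$P'=P-\theta\,Paa^TP,\qquad X'=X+\theta\,Par^T,\qquad V'=V+\theta\,\|r\|_2^2 .$$

The only random quantity on the right is $\theta=\xi/(1+\xi h)$. Each sign $\xi$ has probability $(1+\xi h)/2$, so

$$\mathbb{E}\,\theta=\frac12-\frac12=0,\qquad \mathbb{E}\,\theta^2=\frac1{2(1+h)}+\frac1{2(1-h)}=\frac1{1-h^2}.$$

This proves the first identity. For the second, $L(X+\theta Par^T)$ is a quadratic in $\theta$ with constant term $L(X)$ and leading coefficient $\|Par^T\|_H^2=\alpha_i\beta_i$. $\square$

**Lemma 2.2.** *In the setting of Lemma 2.1, $\mathbb{E}\,T(w')\le T(w)$.*

*Proof.* Since $\sum_jw_ja_ja_j^T=P^{-1}-\lambda I$, we have

$$\sum_jh_j=d-\lambda\operatorname{tr}P,\qquad \sum_j\alpha_j=\operatorname{tr}(HP)-\lambda\|P\|_H^2 .$$

By the definition of $V$, we also have $\sum_j\beta_j=V-\lambda\|X\|_F^2$. Thus $T$ is a fixed concave function of $(P,X,V)$. The claim follows from Lemma 2.1 and Jensen's inequality. $\square$

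### 2.2 Selecting the Coreset

**Theorem 2.3** (Theorem 1.1 restated)**.** *For $0<\epsilon\le1$, an $\epsilon$-coreset of size at most $k=\lceil40s/\epsilon\rceil$ can be found deterministically in polynomial time.*

*Proof.* **Normalization.** We first remove the degenerate cases.

- If $n\le k$, keep all rows. If $A=0$, keep none. So assume $n>k$ and $s>0$.
- If $\lambda=0$, restrict $A$ to a maximal independent set of columns. This changes neither $s$ nor the set of possible fits $AX$, and all costs depend only on the fit. So assume $H\succ0$.
- Suppose $\mathrm{OPT}=0$. If $\lambda>0$, then $B=0$ and no rows are needed. If $\lambda=0$, any $d=s$ independent rows determine the exact solution. So assume $\mathrm{OPT}>0$.

Multiplying $B$ by $c>0$ multiplies all minimizers by $c$ and their costs by $c^2$, so it does not change which weights are coresets. We may therefore assume $\mathrm{OPT}=s$.

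**Algorithm.** Define

$$\Phi(w)=T(w)+\frac4\epsilon\bigl(L(X_w)-\mathrm{OPT}\bigr)-\frac{sk}{|w|}.$$

> Start with $w=\mathbf 1$. While $|w|>k$, take a row of smallest score among those with non-zero weight. Double its weight or set it to zero, whichever gives the smaller $\Phi$.

**Analysis.** We show that the algorithm maintains

$$M_w\succ0,\qquad |w|\ge k,\qquad \Phi(w)\le3s. \tag{2.1}$$

At $w=\mathbf 1$ we have $P=H^{-1}$, so $\sum_ih_i=\sum_i\alpha_i=s$ by (1.2). Also $\sum_i\beta_i\le\mathrm{OPT}=s$ and $L(X_{\mathbf 1})=\mathrm{OPT}$. Thus (2.1) holds initially.

Whenever (2.1) holds, we have $sk/|w|\le s$, and therefore

$$T(w)+\frac4\epsilon\bigl(L(X_w)-\mathrm{OPT}\bigr)\le4s. \tag{2.2}$$

Both terms on the left are non-negative.

Now suppose (2.1) holds and $m=|w|>k$. By (2.2), the chosen row $i$ has score at most $4s/m\le1/10$. In particular,

$$h_i\le\frac1{10},\qquad \alpha_i\beta_i\le\Bigl(\frac{\alpha_i+\beta_i}{2}\Bigr)^2\le\frac{4s^2}{m^2}.$$

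Apply the random step of Lemma 2.1 to this row. It deletes the row with probability at least $0.45$, and deletion lowers the term $-sk/|w|$ by $sk/(m(m-1))\ge sk/m^2$. By Lemmas 2.1 and 2.2, and since $s/\epsilon\le k/40$,

$$\mathbb{E}\,\Phi(w')-\Phi(w)\le\frac4\epsilon\cdot\frac{4s^2}{0.99\,m^2}-0.45\,\frac{sk}{m^2}\le\Bigl(\frac{0.4}{0.99}-0.45\Bigr)\frac{sk}{m^2}\le-\frac{sk}{25n^2}.$$

The algorithm takes the better of the two outcomes, so it lowers $\Phi$ by at least $sk/(25n^2)$. Both outcomes have $M'\succ0$ and $|w'|\ge k$, so (2.1) is preserved.

Throughout the run, $-s\le\Phi\le3s$. Hence the algorithm stops within $100n^2/k$ iterations, each of which takes a constant number of matrix inversions and products. When it stops, $|w|=k$, the minimizer $X_w$ is unique, and (2.2) gives

$$L(X_w)-\mathrm{OPT}\le\epsilon s=\epsilon\,\mathrm{OPT}.\qquad\square$$

For rational input, the running time is also polynomial in the bit model. Every non-zero weight is a power of two with exponent at most $100n^2$. The scores and $\Phi$ can be recomputed from the weights in exact arithmetic, because the scaling of $B$ enters them only through the rational number $c^2$.

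## 3 Lower Bounds for Ridge Regression

We use the instance from Section 5 of Kacham and Woodruff (2020). Each omitted row forces an error in one entry of the solution, so there is no need to optimize over the weights.

**Theorem 3.1** (Theorem 1.2 with constants)**.** *Let $1\le1/(100\epsilon)\le d$, $0\le\lambda\le1/(4\epsilon)$ and $q=\lfloor1/(100\epsilon)\rfloor$. There are $A,B\in\mathbb{R}^{dq\times d}$ with $\mathtt{sd}_\lambda(A)\ge d/51$ and the following property. If the minimum-norm minimizer $X$ of $L_w$ satisfies $L(X)\le(1+\epsilon)\mathrm{OPT}$, then $|w|\ge\mathtt{sd}_\lambda(A)/(300\epsilon)$.*

*Proof.* For each $1\le i\le d$ and $1\le j\le q$, include a row with example $e_i$ and label $e_j$. Then $H=(q+\lambda)I$. Since $q\ge1/(200\epsilon)\ge\lambda/50$, we have $s=dq/(q+\lambda)\ge d/51$. The optimum $X_{\mathbf 1}$ has $(i,j)$ entry $1/(q+\lambda)$ for every $j\le q$, and $\mathrm{OPT}\le L(0)=dq$.

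The matrix $M_w$ is diagonal. Writing $M_w^+$ for its pseudoinverse, we see that $X=M_w^+\sum_{i,j}w_{ij}e_ie_j^T$ has a zero in position $(i,j)$ whenever $w_{ij}=0$. By (1.1),

$$\frac{dq-|w|}{q+\lambda}\le\|X-X_{\mathbf 1}\|_H^2=L(X)-\mathrm{OPT}\le\epsilon\,dq .$$

As $\epsilon(q+\lambda)\le0.26$, it follows that $|w|\ge0.74\,dq\ge s/(300\epsilon)$. $\square$
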